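\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newcommand{\BR}{\mathbb{R}}
\newcommand{\BP}{\mathbb{P}}
\newcommand{\BE}{\mathbb{E}}
\newcommand{\id}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\beps}{\bar\varepsilon}
\newcommand{\bPhi}{\bar\Phi}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}

\title{Distributional Computational Graphs:\\ How Many Steps Can a Compressed Distribution Take?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distributional computational graph propagates a probability distribution through a program, and compresses it to $2^n$ atoms after each operation by recursive splitting at conditional means. We ask how many Euler-Maruyama steps such a representation survives, and how its accuracy deteriorates on the way.

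For linear equations with additive noise, including Brownian motion, we show that the Wasserstein-1 error after $N\le 4^n$ steps is $2^{-n}+(N4^{-n})^{1/\log 4}$, up to logarithmic factors from above and below. The exponent $1/\log 4=0.7213\ldots$ is produced by the cells in the Gaussian tails. For $N\gg4^n$ the computed law collapses to a point. For arbitrary Lipschitz coefficients, with noise that does not vanish at the starting point, we show that the error tends to zero uniformly in time if and only if $N=o(4^n)$.
\end{abstract}

\noindent\textbf{Keywords:} Wasserstein distances, Quantization of probability measures, Cram\'er distance, Euler-Maruyama scheme.\par
\noindent\textbf{MSC (2020):} Primary 65C30, 60H35; Secondary 60E15, 65G50

\section{Introduction}
A computer can carry a probability distribution through a program much as it carries a real number: it stores a finite description and rounds after every operation. In the distributional computational graphs of Hallqvist Elias, Selby and Stanley-Marbell~\cite{ESS}, the description is a measure with at most $M=2^n$ atoms. The rounding is the mean-splitting algorithm of Bilgin et al.~\cite{Bilgin}, which cuts the line at the mean, cuts each half at its conditional mean, and continues for $n$ generations.

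One rounding of a Gaussian law costs $O(2^{-n})$ in the Wasserstein-1 distance \cite[Corollary~4.1]{ESS}, and no measure with $2^n$ atoms achieves a better order. Much less is known about many roundings. For $N$ steps of the Euler-Maruyama scheme on a fixed time interval, \cite[Theorem~1.2]{ESS} gives the bound $c\,\e^{c'\sqrt{nN}}2^{-n}$, which carries no information once $N$ exceeds a multiple of $n$. On the basis of simulations, \cite[Remark~4.1]{ESS} suggests that the growth of the exponent with $N$ is sharp. This leaves a basic question about the number format: how many steps can it actually take, and what makes it fail?

The closest theory is that of recursive marginal quantization, due to Pag\`es and Sagna~\cite{PS1,PS2}, where each rounding uses an optimal quadratic quantizer with $M$ points. They prove a strong error bound of order $N/M$ and, under smoothness assumptions on the transitions and the test function, a weak error bound of order $N/M^2$. Both are upper bounds, and both rest on a mean-square error of order $M^{-2}$ per rounding. Mean splitting does not have this property. For the Gaussian law its outermost cell has mass $\e^{-n+O(\log n)}$ (Lemma~\ref{l.branch}), so its mean-square error is far larger than $4^{-n}$.

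We therefore measure roundings by divergences between distribution functions. The simplest is the squared Cram\'er distance. Rowland et al.~\cite{Rowland} used it in distributional reinforcement learning, where rounding to a \emph{fixed} grid is an orthogonal projection and obeys Pythagoras' theorem. Mean splitting is nonlinear and its grid moves with the input, but it turns out to obey a Pythagorean inequality with defect $O(4^{-n})$ against every reference measure.

This article makes three contributions:
\begin{enumerate}
\item The order of the error, up to logarithms, for linear equations with additive noise and all $N\le4^n$.
\item The exact convergence condition $N=o(4^n)$ for Lipschitz coefficients, without smoothness, symmetry or uniform ellipticity.
\item Two general tools: the Pythagorean inequality, and a lower bound that applies to every compression by conditional expectation, including recursive marginal quantization.
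\end{enumerate}

The sections are arranged as follows:
\begin{enumerate}
\item Section~\ref{s.not} defines the algorithm, the scheme and the divergences.
\item Section~\ref{s.general} develops the two general tools.
\item Section~\ref{s.em} analyzes the cells of almost Gaussian laws and proves the theorems.
\item Section~\ref{s.disc} compares mean splitting with optimal quantization and lists what remains open.
\end{enumerate}

\subsection{Main result}
Let $(Y_k)_{k=0}^N$ be the Euler-Maruyama scheme with $N$ equal steps for
\[
\mathrm{d}X_t=a(t,X_t)\id t+b(t,X_t)\id B_t,\qquad X_0=x_0\in\BR,\quad t\in[0,1].
\]
Let $\mu_k$ be the law of $Y_k$, and let $\mu_k^{(n),c}$ be its compressed-and-quantized counterpart with at most $2^n$ atoms, $n\ge1$ (Definition~\ref{d.scheme}). Logarithms are natural, and throughout
\[
\eps:=\frac{N}{4^n},\qquad \theta:=\frac1{\log4}=0.7213\ldots,\qquad \gamma:=2-\frac1\theta=0.6137\ldots
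\]

\begin{theorem}\label{t.main}
Let $a(t,y)=a_0(t)+a_1(t)y$ and $b(t,y)=b_0(t)$, where $|a_1|\le K$ and $K^{-1}\le b_0\le K$, and let $N\ge2\sup|a_1|$. There are constants $c,C>0$, depending only on $K$, with the following properties.
\begin{enumerate}
\item[(i)] If $\eps\le1$ and $L:=1+\log(1/\eps)$, then
\begin{equation}\label{e.main}
c\left(2^{-n}+L^{-C}\eps^{\theta}\right)\le W_1\big(\mu_N,\mu_N^{(n),c}\big)\le CL^{C}\left(2^{-n}+\eps^{\theta}\right).
\end{equation}
\item[(ii)] If $\eps\ge1$, then $W_1\big(\mu_N^{(n),c},\delta_{\BE[Y_N]}\big)\le C\eps^{-1/10}$.
\end{enumerate}
\end{theorem}

\begin{remark}
In terms of the number of atoms $M=2^n$, and ignoring logarithms, there are three regimes:
\begin{enumerate}
\item For $N\le M^{\gamma}$, all $N$ roundings together cost no more than one, namely $1/M$.
\item For $M^\gamma\le N\le M^2$, the error is $(N/M^2)^{\theta}$.
\item For $N\gg M^2$, compression removes the noise, and the output is asymptotically deterministic.
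\end{enumerate}
Here is a heuristic for the exponent. After $j$ splits the outermost Gaussian cell has mass about $\e^{-j}$, and it will receive $2^{n-j}$ atoms. Their spacing exceeds the step size $N^{-1/2}$ once $4^j>1/\eps$. From there on, compression undoes each step. The mass immobilized in this way is $\e^{-j}=\eps^{1/\log4}$.
\end{remark}

The location of the breakdown does not depend on linearity. The next result uses the usual Lipschitz condition (Assumption~\ref{a.lip}) and, for the lower bound, the presence of noise at the starting point (Assumption~\ref{a.noise}).

\begin{theorem}\label{t.general}
Let $\mathcal E:=\max_{k\le N}W_1(\mu_k,\mu_k^{(n),c})$ and $\delta\in(0,1/2)$. Under Assumption~\ref{a.lip},
\[
\mathcal E\le C\eps^{1/2-\delta}.
\]
If Assumption~\ref{a.noise} also holds, then
\[
\mathcal E\ge c\min(1,\eps)^{1+\delta}.
\]
The constants do not depend on $n$ or $N$. Under both assumptions, therefore, $\mathcal E\to0$ along a sequence of pairs $(n,N)$ if and only if $N4^{-n}\to0$.
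\end{theorem}

In particular, for the scheme of Definition~\ref{d.scheme} the factor $\e^{c'\sqrt{nN}}$ is not sharp. The number of admissible steps is exponential in $n$.

\section{Notation and Definitions}\label{s.not}
The letters $c,C$ denote positive constants that may change from line to line and never depend on $n$, $N$ or the time index. We write $f\asymp g$ for $cg\le f\le Cg$. All random variables are real and integrable, and $F_X(x):=\BP(X\le x)$. Functionals of laws are freely applied to random variables, as in $W_1(X,Y)$.

\subsection{Wasserstein distance and stop-loss transform}
The stop-loss transform $\Pi_X(x):=\BE[(X-x)_+]$ is convex and $1$-Lipschitz, with $\Pi_X'=F_X-1$ almost everywhere. Hence
\begin{equation}\label{e.W}
W_1(X,Y)=\int_\BR|F_X-F_Y|\id x\ge\sup_x|\Pi_X(x)-\Pi_Y(x)|.
\end{equation}
If $X$ is a conditional expectation of $Y$, then $\Pi_Y-\Pi_X$ is nonnegative and vanishes at $\pm\infty$. If moreover $Y$ is square integrable, then
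\begin{equation}\label{e.var}
2\int_\BR(\Pi_Y-\Pi_X)\id x=\BE[Y^2]-\BE[X^2]=\BE[(Y-X)^2].
\end{equation}
Suppose $Y$ has a density bounded by $\lambda$ and $X$ takes at most $M$ values. With probability at least $1/2$, $Y$ is at distance at least $1/(4\lambda M)$ from all of them, so
\begin{equation}\label{e.atoms}
W_1(X,Y)\ge1/(8\lambda M).
\end{equation}

We let $\xi$ be a standard Gaussian variable, with density $\varphi$, distribution function $\Phi$, tail $\bPhi=1-\Phi$ and transform $\Pi:=\Pi_\xi$. For $x\ge0$, the expansion of Mills' ratio gives
\begin{equation}\label{e.mills}
\varphi(x)\asymp(1+x)\bPhi(x)\asymp(1+x)^2\Pi(x),\qquad \frac{x\,\Pi(x)}{\bPhi(x)}=1+O\big((1+x)^{-2}\big).
\end{equation}
The logarithms of $\varphi,\bPhi,\Pi$ have derivatives $O(1+|x|)$. Thus a shift of $x$ by $O(1/(1+|x|))$ changes these functions by bounded factors, which we use without comment. The density $\varphi_s$ of $B_s$ satisfies
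\begin{equation}\label{e.heat}
\int_\BR|\varphi_s'|\id x\le s^{-1/2},\qquad\int_{|x|\ge d}|\varphi_s'|\id x=2\varphi_s(d)\le\frac1d\quad(d>0).
\end{equation}
Convolution with $\varphi_0$ means the identity.

\subsection{Quantization and compression algorithm}
We recall the algorithm of \cite{Bilgin,ESS}. Let $X\sim\mu$. The only \emph{cell} of generation $0$ is $\BR$. For a cell $\Omega_\alpha$, let $p_\alpha$ be its mass, $\mu_\alpha$ the conditional law on it, and $m_\alpha$ the mean of $\mu_\alpha$. Unless $\mu_\alpha$ is a point mass, the cell has two children of positive mass in the next generation,
\[
\Omega_{\alpha-}=\Omega_\alpha\cap(-\infty,m_\alpha),\qquad\Omega_{\alpha+}=\Omega_\alpha\cap[m_\alpha,\infty).
\]
The \emph{leaves} are the cells of generation $n$ together with the childless cells of earlier generations. They partition $\BR$, and we set $X^{(n)}:=m_\alpha$ when $X$ lies in the leaf $\Omega_\alpha$. Thus $X^{(n)}=\BE[X\mid X^{(n)}]$, and the operation commutes with increasing affine maps. As in \cite[Definition~2.3]{ESS}, to \emph{compress} $X$ is to replace it by $X^{(n)}$ if it takes more than $2^n$ values, and to leave it unchanged otherwise.

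\subsection{The compressed Euler-Maruyama scheme}
Let $h=1/N$ and $t_k=kh$, let $\xi_1,\dots,\xi_N$ be independent standard Gaussian variables, and put
\[
f_k(y,z):=y+a(t_{k-1},y)h+b(t_{k-1},y)\sqrt h\,z.
\]
\begin{definition}\label{d.scheme}
The exact, quantized, and compressed-and-quantized schemes all start from $x_0$. They are given by
\begin{gather*}
Y_k=f_k(Y_{k-1},\xi_k),\qquad Y_k^{(n),q}=f_k\big(Y_{k-1}^{(n),q},\xi_k^{(n)}\big),\\
Y_k^{(n),c}=\text{the compression of }f_k\big(Y_{k-1}^{(n),c},\xi_k^{(n)}\big).
\end{gather*}
The laws of $Y_k$ and $Y_k^{(n),c}$ are $\mu_k$ and $\mu_k^{(n),c}$.
\end{definition}

\begin{remark}
We represent each time step by one vertex of the computational graph, so that only one marginal law has to be stored. In \cite{ESS} a step is drawn with two further vertices, which hold the drift part and the noise part. If $b$ does not depend on $y$, as in Theorem~\ref{t.main}, those vertices take at most $2^n$ values and are never compressed, so the two representations have the same output. For general $b$, Theorem~\ref{t.general} refers to Definition~\ref{d.scheme}.
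\end{remark}

\begin{assumption}\label{a.lip}
For all $t\in[0,1]$, the functions $a(t,\cdot)$ and $b(t,\cdot)$ are $K$-Lipschitz, and $|a(t,0)|,|b(t,0)|\le K$.
\end{assumption}
\begin{assumption}\label{a.noise}
There is $b_*\in(0,1]$ such that $|b(t,x_0)|\ge b_*$ for all $t\in[0,b_*]$.
\end{assumption}

\subsection{Weighted Cram\'er divergences}
A \emph{weight} is a smooth function $\psi:[0,1]\to(0,\infty)$ such that $1/\psi$ is concave. Define $\Psi$ by $\Psi''=\psi$ and $\Psi(0)=\Psi(1)=0$, and set
\[
d_\psi(u,v):=\Psi(u)-\Psi(v)-\Psi'(v)(u-v),\qquad D_\psi(X\,|\,Y):=\int_\BR d_\psi(F_X,F_Y)\id x.
\]
The constant weight $2$ gives the squared Cram\'er distance $D_2(X\,|\,Y)=\int(F_X-F_Y)^2$. By Taylor's formula,
\begin{equation}\label{e.taylor}
d_\psi(u,v)\ge\tfrac12(u-v)^2\min\{\psi(w):w\text{ between }u\text{ and }v\}.
\end{equation}
Concavity of $1/\psi$ is the known criterion for $d_\psi$ to be jointly convex~\cite{BB}. Indeed, the Hessian of $d_\psi$ has diagonal entries $\psi(u)$ and $\psi(v)-\psi'(v)(u-v)$ and off-diagonal entry $-\psi(v)$. Its determinant is nonnegative exactly when $1/\psi$ lies below its tangent at $v$.

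Finally, let $\Gamma(\nu):=\int F_\nu(1-F_\nu)\id x$, which is half of Gini's mean difference. We define the \emph{defect} of $X$ by
\[
\kappa_\psi(X):=\frac12\sum_{\text{leaves }\alpha}p_\alpha^2\,\Gamma(\mu_\alpha)\max_{[u_\alpha,u_\alpha+p_\alpha]}\psi,
\]
where $u_\alpha$ is the mass to the left of $\Omega_\alpha$. When all variables are multiplied by $s>0$, so are $D_\psi$ and $\kappa_\psi$.

\section{Bounds for General Chains}\label{s.general}
This section contains the lemmas that are common to both theorems. We first show that defects are of order $4^{-n}$ and add up along a chain. We then show that a law with few atoms cannot spread without losing variance.

\subsection{Upper bounds}
On the Lorenz curve of $X$, mean splitting is the chord rule for approximating a convex function~\cite{Rote}. The following lemma is the classical fact that this rule divides the area between chords and tangents by at least four, written in probabilistic terms.

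\begin{lemma}\label{l.area}
We have $\kappa_2(X)=\sum_{\mathrm{leaves}}p_\alpha^2\Gamma(\mu_\alpha)\le4^{1-n}\BE[(X-\BE X)_+]$. If $[\omega,\infty)$ is a cell of generation $j\le n$, then its leaves contribute at most $4^{j-n}\BP(X\ge\omega)\Pi_X(\omega)$ to this sum. The mirror statement holds for cells $(-\infty,\omega)$.
\end{lemma}
\begin{proof}
Let $x_\alpha,y_\alpha\in[0,\infty]$ be the distances from $m_\alpha$ to the left and right ends of $\Omega_\alpha$. For cells other than $\BR$ put $A_\alpha:=p_\alpha^2(1/x_\alpha+1/y_\alpha)^{-1}$. The integrals of $1-F_{\mu_\alpha}$ and $F_{\mu_\alpha}$ over $\Omega_\alpha$ are $x_\alpha$ and $y_\alpha$. Hence $p_\alpha^2\Gamma(\mu_\alpha)\le A_\alpha$, by Jensen's inequality if the cell is bounded and trivially if it is a half-line.

Suppose that $\Omega_\alpha$ has children, and let $w:=p_{\alpha-}y_{\alpha-}=p_{\alpha+}x_{\alpha+}$. Since $x_{\alpha-}+y_{\alpha-}=x_\alpha$, we have $A_{\alpha-}=w(p_{\alpha-}-w/x_\alpha)$. Likewise $A_{\alpha+}=w(p_{\alpha+}-w/y_\alpha)$. Thus
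\[
A_{\alpha-}+A_{\alpha+}=wp_\alpha-w^2(1/x_\alpha+1/y_\alpha).
\]
For the cell $\BR$ this equals $w=\BE[(X-\BE X)_+]$. For any other cell, maximizing over $w$ shows that it is at most $A_\alpha/4$. Point masses contribute nothing, so by backward induction the leaves in a cell of generation $j\ge1$ contribute at most $4^{j-n}A_\alpha$. For $\Omega_\alpha=[\omega,\infty)$ we have $A_\alpha=p_\alpha^2x_\alpha=p_\alpha\Pi_X(\omega)$.
\end{proof}

\begin{lemma}[Pythagorean inequality]\label{l.pyth}
For every weight $\psi$ and all $X,Y$,
\begin{equation}\label{e.pyth}
D_\psi(X^{(n)}\,|\,Y)+\int_\BR(\Pi_X-\Pi_{X^{(n)}})\id(\Psi'\circ F_Y)\le D_\psi(X\,|\,Y)+\kappa_\psi(X),
\end{equation}
and the Stieltjes integral is nonnegative.
\end{lemma}
\begin{proof}
Write $F=F_X$, $\hat F=F_{X^{(n)}}$ and $g=\Pi_X-\Pi_{X^{(n)}}\ge0$, so that $g'=F-\hat F$. Then
\[
D_\psi(X^{(n)}\,|\,Y)-D_\psi(X\,|\,Y)=\int\big(\Psi(\hat F)-\Psi(F)\big)\id x+\int\Psi'(F_Y)\,g'\id x.
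\]
The function $\Psi'\circ F_Y$ is bounded and nondecreasing, and $g(\pm\infty)=0$. So the last integral equals $-\int g\id(\Psi'\circ F_Y)\le0$.

In the interior of a leaf, $F=u_\alpha+p_\alpha F_{\mu_\alpha}$, while $\hat F$ takes only the values $u_\alpha$ and $u_\alpha+p_\alpha$. Let $\chi$ be the affine function that agrees with $\Psi$ at these two points. Since $m_\alpha$ is the mean of $\mu_\alpha$, we have $\int_{\Omega_\alpha}(\hat F-F)=0$. Therefore
\[
\int_{\Omega_\alpha}\big(\Psi(\hat F)-\Psi(F)\big)=\int_{\Omega_\alpha}(\chi-\Psi)(F)\le\frac12\max_{[u_\alpha,u_\alpha+p_\alpha]}\psi\int_{\Omega_\alpha}(F-u_\alpha)(u_\alpha+p_\alpha-F).
\]
The last integral is $p_\alpha^2\Gamma(\mu_\alpha)$. Summing over the leaves finishes the proof.
\end{proof}

\begin{lemma}\label{l.chain}
Let $U_0=\hat U_0,\zeta_1,\dots,\zeta_m$ be independent and finitely supported. Let $U_k=f_k(U_{k-1},\zeta_k)$, and let $\hat U_k$ be the compression of $Z_k:=f_k(\hat U_{k-1},\zeta_k)$. Here the $f_k$ are any functions such that $f_k(\cdot,\zeta_k)$ is almost surely an increasing bi-Lipschitz map, and $y\mapsto\BE[f_k(y,\zeta_k)]$ is $Q$-Lipschitz, $Q\ge1$. Then for every weight $\psi$,
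\[
D_\psi(\hat U_m\,|\,U_m)\le Q^m\sum_k\kappa_\psi(Z_k),
\]
where the sum is over the steps at which $Z_k$ takes more than $2^n$ values.
\end{lemma}
\begin{proof}
The laws of $Z_k$ and $U_k$ are mixtures over the values of $\zeta_k$, with the same coefficients. Joint convexity and the substitution $x=f_k(y,\zeta_k)$ give
\[
D_\psi(Z_k\,|\,U_k)\le\int d_\psi\big(F_{\hat U_{k-1}}(y),F_{U_{k-1}}(y)\big)\,\BE[\partial_yf_k(y,\zeta_k)]\id y\le Q\,D_\psi(\hat U_{k-1}\,|\,U_{k-1}).
\]
Now apply Lemma~\ref{l.pyth} and iterate.
\end{proof}

\subsection{Lower bounds}
A law that is concentrated in a few narrow clusters can be compressed almost for free. We must therefore show that a law which is spreading puts some mass where its density is moderate. We do so by sliding parabolas onto its stop-loss transform. This adapts the contact-set argument of the Aleksandrov-Bakelman-Pucci estimate and its parabolic version; see \cite{Krylov,Savin}.

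Let $I$ be $\BR$ or a closed half-line, let $\lambda>0$, and define
\[
V_X(y):=\max_{x\in I}\Big(\Pi_X(x)-\frac\lambda2(x-y)^2\Big).
\]
Since $\Pi_X$ is $1$-Lipschitz,
\begin{equation}\label{e.V}
\Pi_X\le V_X\le\Pi_X+\frac1{2\lambda}\qquad\text{if }I=\BR.
\end{equation}

\begin{lemma}\label{l.abp}
Let $(X,A,S)$ be finitely supported and independent of $\xi$, and let $Z=X+A+S\xi$. Let $X'$ be finitely supported, with $X'=\BE[Z\mid X']$ and at most $M$ atoms in $I$, where $M\ge1$. Let $J$ be a bounded interval such that, for all $y\in J$, the maximum defining $V_Z(y)$ is attained in the interior of $I$. Then there is a Borel set $E$ such that, for all $\eta>0$,
\begin{gather*}
\int_J(V_{X'}-V_X)\id y\le|J|\,\BE|A|+\BE[S^2;Z\in E],\\
\BP(Z\in E)\le4\lambda\eta M+\eta^{-2}\,\BE[(Z-X')^2].
\end{gather*}
\end{lemma}
\begin{proof}
The law of $Z$ consists of finitely many atoms and a smooth density $\rho$. Let $E$ be the set of $x\in I$ that are not atoms and satisfy $\rho(x)\le\lambda$. The points of $I$ within distance $\eta$ of an atom of $X'$ have Lebesgue measure at most $2\eta M+\eta$. So the second claim follows from Markov's inequality.

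For $s>0$ and $z\in\BR$ we have $\BE[(z+s\xi)_+]-z_+=s\Pi(|z|/s)\le s\varphi(z/s)$. Hence
\[
\Pi_Z(x)-\Pi_X(x)\le\BE|A|+w(x),\qquad w(x):=\BE\Big[|S|\,\varphi\Big(\frac{x-X-A}{S}\Big);S\ne0\Big].
\]
Note that $\int_Ew\id x=\BE[S^2;Z\in E]$.

Fix $y\in J$, and let $x$ be an interior maximizer for $V_Z(y)$. At $x$, a parabola touches the convex function $\Pi_Z$ from above. Therefore $x$ is not an atom of $Z$, and $\rho(x)=\Pi_Z''(x)\le\lambda$, so $x\in E$. The first-order condition reads $y=\Theta(x)$, where $\Theta(x):=x-\Pi_Z'(x)/\lambda$. Since $\Pi_{X'}\le\Pi_Z$,
\[
V_{X'}(y)-V_X(y)\le\Pi_Z(x)-\Pi_X(x)\le\BE|A|+\sum_{x'\in E:\ \Theta(x')=y}w(x').
\]
By the area formula, the integral of the last sum over $y\in\BR$ is $\int_Ew\,|\Theta'|\id x$. On $E$ we have $\Theta'=1-\rho/\lambda\in[0,1]$, which proves the first claim.
\end{proof}

\section{Error Bounds for the Euler-Maruyama Scheme}\label{s.em}

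\subsection{Quantization of almost Gaussian distributions}
For the Gaussian law, the outermost split points satisfy $\omega_j\sim\sqrt{2j}$ \cite[Lemma~4.1]{ESS}. We follow the same idea of summing the increments of $\omega_j^2$, but we need a logarithmic error term and stability under perturbation of the law. All constants in this subsection are absolute, and $r$ is larger than an absolute constant.

\begin{definition}
A centered variable $Z$ is \emph{$r$-regular} if $\Pi_Z,\Pi_{-Z}\le\Pi$ on $\BR$ and $\Pi_Z,\Pi_{-Z}\ge(1-r^{-4})\Pi$ on $[0,r]$.
\end{definition}

\begin{lemma}\label{l.branch}
Let $Z$ be $r$-regular. For $x\in[0,r]$, both $\BP(Z\ge x)$ and $\BP(Z>x)$ equal $\bPhi(x)(1+O(r^{-2}))$. Let $\omega_0=0$ and $\omega_{j+1}=\BE[Z\mid Z\ge\omega_j]$, and let $j_*$ be the last index with $\omega_{j_*}\le r$. Then for $j\le j_*$, the half-line $[\omega_j,\infty)$ is a cell of generation $j+1$, and
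\[
\omega_{j+1}-\omega_j\asymp\frac1{1+\omega_j},\qquad\omega_j^2=2j+O(\log(j+2)),\qquad\bPhi(\omega_j)=\e^{-j}(j+2)^{O(1)}.
\]
The mirror statements hold for the leftmost cells.
\end{lemma}
\begin{proof}
Let $d=r^{-2}/(1+x)$. By convexity and regularity,
\begin{align*}
\BP(Z\ge x)&\le\frac{\Pi_Z(x-d)-\Pi_Z(x)}d\le\bPhi(x-d)+\frac{\Pi(x)}{r^4d},\\
\BP(Z>x)&\ge\frac{\Pi_Z(x)-\Pi_Z(x+d)}d\ge\bPhi(x+d)-\frac{\Pi(x)}{r^4d}.
\end{align*}
By \eqref{e.mills}, both right-hand sides are $\bPhi(x)(1+O(r^{-2}))$. In particular, $\BP(Z>\omega_j)>0$ whenever $\omega_j\le r$. So the cell with mean $\omega_j$ does not carry a point mass, and $[\omega_j,\infty)$ is its child. Moreover,
\[
\omega_{j+1}-\omega_j=\frac{\Pi_Z(\omega_j)}{\BP(Z\ge\omega_j)}=\frac{\Pi(\omega_j)}{\bPhi(\omega_j)}\big(1+O(r^{-2})\big)\asymp\frac1{1+\omega_j}.
\]
This gives $\omega_{j+1}^2-\omega_j^2\ge c$, so that $\omega_j^2\ge cj$ and $j_*\le Cr^2$. Using \eqref{e.mills} again, together with $r^{-2}\le4(1+\omega_j)^{-2}$, we get
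\[
\omega_{j+1}^2-\omega_j^2=2+O\big((1+\omega_j)^{-2}\big)=2+O\big(1/(j+1)\big).
\]
Summation gives the estimate for $\omega_j^2$, and \eqref{e.mills} turns it into the estimate for $\bPhi(\omega_j)$. For the leftmost cells, apply the same argument to $-Z$, conditioning on strict inequalities.
\end{proof}

The first two bounds of the next corollary are already in \cite{ESS}.

\begin{corollary}\label{c.gauss}
We have $|\xi^{(n)}|\le C\sqrt n$, $\ \BE|\xi-\xi^{(n)}|\le C2^{-n}$, and
\[
\sigma_n^2:=\BE[(\xi-\xi^{(n)})^2]\le(n+1)^C\e^{-n}.
\]
\end{corollary}
\begin{proof}
The variable $\xi$ is $r$-regular for every $r$, and the largest value of $|\xi^{(n)}|$ is $\omega_n$. Divide $[0,\infty)$ into the pieces $[\omega_j,\omega_{j+1})$ for $j\le n-2$, and the leaf $[\omega_{n-1},\infty)$ for $j=n-1$. On a bounded piece, $\varphi$ varies by a bounded factor. A leaf of length $l$ inside it thus has $p_\alpha\ge cl\,\bPhi(\omega_j)$ and $\Gamma(\mu_\alpha)\ge cl$, so $p_\alpha l^2\le Cp_\alpha^2\Gamma(\mu_\alpha)/\bPhi(\omega_j)$. By Lemma~\ref{l.area}, the piece contributes at most $C4^{j-n}\bPhi(\omega_j)$ to $\sigma_n^2$. The same holds for the last piece, since $\BE[(\xi-x)_+^2]\le C\bPhi(x)$ for $x\ge0$. By Cauchy-Schwarz, the $j$-th piece contributes at most $C2^{j-n}\bPhi(\omega_j)$ to $\BE|\xi-\xi^{(n)}|$. Now sum over $j$, using Lemma~\ref{l.branch} and $2<\e<4$.
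\end{proof}

The exponent $\theta$ enters through the following lemma.

\begin{lemma}\label{l.regular}
Let $Z$ be $r$-regular and $p=\bPhi(r)$.
\begin{enumerate}
\item[(i)] $Z^{(n)}$ has at most $1+r^C2^np^{\log2}$ atoms in $[r,\infty)$.
\item[(ii)] The function $\psi(u):=(u(1-u)+p)^{-\gamma}$ is a weight. If $p\ge2^{-n}$, then $\kappa_\psi(Z)\le r^{C_0}4^{-n}$ for an absolute constant $C_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{l.branch}, $\bPhi(\omega_{j_*})\asymp p$ and $j_*=\log(1/p)+O(\log r)$. The cell $[\omega_{j_*},\infty)$ contains $[r,\infty)$ and meets at most $\max(1,2^{n-j_*-1})$ leaves. Each leaf contains one atom of $Z^{(n)}$, which proves (i).

In (ii), $1/\psi$ is concave because $0<\gamma<1$. Since $\log(1/p)\ge r^2/2$ and $r$ is large, $j_*+1\le\log(1/p)/\log2\le n$. Hence the pieces $[\omega_j,\omega_{j+1})$ for $j<j_*$, and $[\omega_{j_*},\infty)$ for $j=j_*$, are unions of leaves. For a leaf in the $j$-th piece and $u\in[u_\alpha,u_\alpha+p_\alpha]$, we have $u(1-u)+p\ge c\bPhi(\omega_j)$. For $j=j_*$ this is due to the term $p$. For $j<j_*$ it holds because $u\ge\BP(Z<0)\ge1/4$ and $1-u\ge\BP(Z\ge\omega_{j+1})$. By Lemmas~\ref{l.area} and~\ref{l.branch}, the $j$-th piece contributes to $\kappa_\psi(Z)$ at most
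\[
C4^{j-n}\bPhi(\omega_j)^{2-\gamma}=C4^{j-n}\bPhi(\omega_j)^{\log4}\le(j+2)^C4^{-n}.
\]
Sum over $j\le j_*\le Cr^2$, and treat the negative half-line in the same way.
\end{proof}

\subsection{Reduction of linear equations to a random walk}
Assume the setting of Theorem~\ref{t.main}. Until the end of its proof, constants depend only on $K$. The products $R_k=\prod_{i<k}(1+a_1(t_i)h)$ lie in $[\e^{-2K},\e^K]$. The variables $(Y_k-\BE Y_k)/R_k$ form a random walk with steps $b_0(t_{k-1})\sqrt h\,\xi_k/R_k$. We rescale this walk by a factor of order one, so that its final variance is $1$. Since compression commutes with increasing affine maps, it suffices to treat the following model.

Let $0=s_0<\dots<s_N=1$ with $h_k:=s_k-s_{k-1}\asymp1/N$, and let $B$ be a Brownian motion with $B_{s_k}-B_{s_{k-1}}=\sqrt{h_k}\,\xi_k$. The compressed walk is given by $X_0=0$ and
\[
X_k=Z_k^{(n)},\qquad Z_1:=\sqrt{h_1}\,\xi_1,\qquad Z_k:=X_{k-1}+\sqrt{h_k}\,\xi_k^{(n)}\quad(k\ge2).
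\]
Here we used that $X_1=\sqrt{h_1}\,\xi_1^{(n)}$. We also used that, for $k\ge2$, $X_{k-1}$ is not constant, so that $Z_k$ takes more than $2^n$ values. We have to estimate $W_1(X_N,B_1)$.

Put
\[
\tilde Z_k:=X_{k-1}+\sqrt{h_k}\,\xi_k,\qquad g_k:=\Pi_{\tilde Z_k}-\Pi_{X_k},\qquad v_k:=\BE[(\tilde Z_k-X_k)^2],\qquad v:=\sum_{k=1}^Nv_k.
\]
We have $X_k=\BE[\tilde Z_k\mid X_k]$, so $g_k\ge0$ and $\int g_k=v_k/2$. By induction and the tower property, each of $\tilde Z_k$, $Z_k$ and $X_k$ is a conditional expectation of $B_{s_k}$. By \eqref{e.var}, $s_k-\BE[X_k^2]=v_1+\dots+v_k$. Thus $v$ is the total loss of variance, and
\begin{equation}\label{e.coupling}
\BE[(B_{s_k}-Z_k)^2]\le\BE[(B_{s_k}-X_k)^2]\le v=1-\BE[X_N^2].
\end{equation}
Finally, iterating $\Pi_{X_k}=\varphi_{h_k}*\Pi_{X_{k-1}}-g_k$ gives Duhamel's formula
\begin{equation}\label{e.duhamel}
\Pi_{B_s}-\varphi_{s-s_m}*\Pi_{X_m}=\sum_{k\le m}\varphi_{s-s_k}*g_k\qquad(s\ge s_m).
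\end{equation}
The stop-loss transform of a centered variable is at least $(-x)_+$, and so
\begin{equation}\label{e.envelope}
\sum_{k\le m}\varphi_{s-s_k}*g_k(x)\le\Pi_{B_s}(x)-(-x)_+=\sqrt s\,\Pi(|x|/\sqrt s).
\end{equation}

\subsection{Upper bound for linear equations}
Assume $\eps\le1$, and set
\[
\beps:=\max(\eps,2^{-n/\theta}),\qquad\ell:=\log(1/\beps),\qquad p:=\ell^{C_0+6}\,\beps^{\,\theta}.
\]
In this subsection $\ell$ is larger than a constant depending on $K$. Then $n$ is large too. Since $(\log2)/\theta=0.96\ldots<1$, Corollary~\ref{c.gauss} gives $\sigma_n^2\le\beps$. Define $r$ by $\bPhi(r)=p$, so that $r^2\asymp\ell$, and let $\psi$ be the weight of Lemma~\ref{l.regular}. Note that $p\ge\beps^{\,\theta}\ge2^{-n}$. For $u\ge p$ we write
\begin{equation}\label{e.local}
\eps_u:=\beps\,u^{-1/\theta}\le\ell^{-C_0-6},\qquad\text{so that}\qquad\beps\,u^\gamma=u^2\eps_u,\qquad u\,\eps_u^\theta=\beps^{\,\theta}.
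\end{equation}
One may think of $\eps_u$ as the effective value of $\eps$ in the part of the tail that has mass $u$.

We divide the argument into three lemmas. The first is a bootstrap: regular laws have small defects, and small defects keep the law regular.

\begin{lemma}\label{l.boot}
Every $Z_k/\sqrt{s_k}$ is $r$-regular. Moreover, for $0\le z\le r+3/r$,
\begin{equation}\label{e.localloss}
\sum_{k=1}^N\int_{|x|\le z\sqrt{s_k}}g_k\id x\le\ell^C\,\beps\,\bPhi(z)^{\gamma-1}.
\end{equation}
\end{lemma}
\begin{proof}
Let $q_s:=\psi(F_{B_s})\varphi_s$ be the derivative of $\Psi'\circ F_{B_s}$. Since $\gamma<1$, we have $q_s\le Cs^{-1/2}$. The function $\phi(y):=D_\psi(X_k\,|\,B_{s_k}+y)$ has derivative
\[
\phi'(y)=\int q_{s_k}(x)\big(F_{X_k}(x+y)-F_{B_{s_k}}(x)\big)\id x.
\]
This derivative is $Cs_k^{-1/2}$-Lipschitz, because $\int|F_{X_k}(x+y)-F_{X_k}(x+y')|\id x=|y-y'|$. By joint convexity, and since $\xi-\xi^{(n)}$ is centered, for $1\le k<N$ we get
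\begin{equation}\label{e.noise}
D_\psi(Z_{k+1}\,|\,B_{s_{k+1}})\le\BE\Big[\phi\big(\sqrt{h_{k+1}}(\xi-\xi^{(n)})\big)\Big]\le D_\psi(X_k\,|\,B_{s_k})+\frac{Ch_{k+1}\beps}{\sqrt{s_k}}.
\end{equation}
If $Z_k/\sqrt{s_k}$ is $r$-regular, then Lemmas~\ref{l.pyth} and~\ref{l.regular} give
\begin{equation}\label{e.comp}
D_\psi(X_k\,|\,B_{s_k})+\int(\Pi_{Z_k}-\Pi_{X_k})\,q_{s_k}\id x\le D_\psi(Z_k\,|\,B_{s_k})+\sqrt{s_k}\,r^{C_0}4^{-n}.
\end{equation}

Suppose that regularity holds at all indices below $k$. We add up \eqref{e.noise} and \eqref{e.comp} over those indices, using $D_\psi(Z_1\,|\,B_{s_1})=0$ and $\sum_{1\le i<k}h_{i+1}/\sqrt{s_i}\le C\sqrt{s_k}$. After scaling, $Z:=Z_k/\sqrt{s_k}$ satisfies
\[
D_\psi(Z\,|\,\xi)\le Cr^{C_0}\beps.
\]
Let $x\in[0,r]$ and $u=\bPhi(x)\ge p$. On $[\Phi(x),1]$ we have $\psi\ge(2u)^{-\gamma}$. By \eqref{e.taylor}, Cauchy-Schwarz and \eqref{e.local},
\begin{align*}
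\Pi(x)-\Pi_Z(x)&\le\int_x^{2r}(F_Z-\Phi)_++\Pi(2r)\\
&\le C\big(r^{C_0+1}u^\gamma\beps\big)^{1/2}+p^2\le Cu\big(r^{C_0+1}\ell^{-C_0-6}\big)^{1/2}+p^2\le Cu\,r^{-11/2}.
\end{align*}
Since $\Pi(x)\ge cu/r$, this is at most $r^{-4}\Pi(x)$. The same holds for $-Z$, because $\psi$ is symmetric about $1/2$. The inequalities $\Pi_{\pm Z}\le\Pi$ hold because $Z$ is a conditional expectation of a standard Gaussian variable. This completes the induction.

Now add up \eqref{e.noise} and \eqref{e.comp} over all indices, and keep the integrals:
\[
\sum_k\int(\Pi_{Z_k}-\Pi_{X_k})\,q_{s_k}\id x\le Cr^{C_0}\beps.
\]
For $w:=|x|/\sqrt{s_k}\le z$ we have $p\le C\bPhi(w)$, and hence $q_{s_k}(x)\ge c\varphi(w)\bPhi(w)^{-\gamma}\ge c\bPhi(z)^{1-\gamma}$. The remaining part $\Pi_{\tilde Z_k}-\Pi_{Z_k}\ge0$ of $g_k$ has integral at most $h_k\sigma_n^2\le h_k\beps$ by \eqref{e.var}. This proves \eqref{e.localloss}.
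\end{proof}

We have no information about the cells beyond $\pm r\sqrt{s_k}$. However, they cannot remove more variance than the diffusion brings there.

\begin{lemma}\label{l.total}
We have $v\le\ell^C\beps^{\,\theta}$.
\end{lemma}
\begin{proof}
Recall that $v=2\sum_k\int g_k$. By \eqref{e.localloss} and \eqref{e.local}, the regions $|x|\le r\sqrt{s_k}$ contribute at most $\ell^Cp\,\eps_p\le\ell^Cp$.

For the other regions, fix $s\le1$ and consider the block of indices with $(1-r^{-2})s<s_k\le s$. For these indices, $\{|x|>r\sqrt{s_k}\}$ is contained in $O:=\{|x|\ge(r-1/r)\sqrt s\}$. On $O$ we have $\varphi_t*\mathbf 1_O\ge1/2$ for every $t\ge0$. So by \eqref{e.envelope}, summing over the block,
\[
\sum_k\int_Og_k\le2\int_O\sum_k\varphi_{s-s_k}*g_k\le4s\int_{r-1/r}^\infty\Pi\le Csp.
\]
The blocks with $s=(1-r^{-2})^i$, $i\ge0$, cover all indices and contribute at most $Cr^2p$ in total.
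\end{proof}

To pass from variance to $W_1$, we treat recent roundings with the Pythagorean inequality, and older ones with the smoothing of the heat kernel. The dividing time depends on the position in the tail.

\begin{lemma}\label{l.upper}
We have $W_1(X_N,B_1)\le\ell^C\beps^{\,\theta}$.
\end{lemma}
\begin{proof}
The set $\{|x|\ge r\}$ contributes at most $4\Pi(r)\le Cp$ to $\int|F_{X_N}-\Phi|$. The rest is covered by $O(r^2)$ intervals $I=[z,z+1/r]$ with $0\le z\le r$ and by their reflections, which are handled identically. Fix such an interval, and put
\[
u:=\bPhi(z),\qquad\tau:=\sqrt{\eps_u}\le1.
\]
Let $m$ be the last index with $s_m\le1-\tau$, so that $1\le N-m\le CN\tau+1$. We pass from $X_N$ to $B_1$ through
\[
U:=X_m+\sum_{k>m}\sqrt{h_k}\,\xi_k^{(n)}\qquad\text{and}\qquad U':=X_m+B_1-B_{s_m}.
\]

\emph{From $X_N$ to $U$.} By Lemma~\ref{l.chain} with $Q=1$, and Lemmas~\ref{l.regular} and~\ref{l.boot},
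\[
D_\psi(X_N\,|\,U)\le(N-m)r^{C_0}4^{-n}\le\ell^C(\tau\beps+4^{-n}).
\]
Both variables are conditional expectations of $B_1$. So each exceeds $z$ with probability at most $r\Pi(z-1/r)\le Cru$. For $x\in I$, it follows that $\psi\ge(Cru)^{-\gamma}$ between $F_{X_N}(x)$ and $F_U(x)$. By \eqref{e.taylor}, Cauchy-Schwarz and \eqref{e.local},
\begin{equation}\label{e.recent}
\int_I|F_{X_N}-F_U|\le\ell^C\big(u\sqrt{\tau\eps_u}+2^{-n}\big).
\end{equation}

\emph{From $U$ to $U'$.} Replace $\xi_k^{(n)}$ by $\xi_k$ in the order $k=N,\dots,m+1$. The first replacement costs at most $C2^{-n}$ in $W_1$, by Corollary~\ref{c.gauss}. At each later one, the sum already contains the independent term $B_1-B_{s_k}$. Since convolution does not increase $W_1$, the cost is at most
\[
\int\Big|\varphi_{1-s_k}'*\big(\Pi_{\sqrt{h_k}\xi}-\Pi_{\sqrt{h_k}\xi^{(n)}}\big)\Big|\le\frac{h_k\sigma_n^2}{\sqrt{1-s_k}},
\]
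by \eqref{e.var} and \eqref{e.heat}. As $1-s_k\ge c(N-k)/N$, summation gives
\begin{equation}\label{e.swap}
W_1(U,U')\le C(2^{-n}+\beps).
\end{equation}

\emph{From $U'$ to $B_1$.} Differentiating \eqref{e.duhamel} gives $\Phi-F_{U'}=\sum_{k\le m}\varphi_{1-s_k}'*g_k$. We bound the $L^1(I)$ norms of the terms with \eqref{e.heat}. Those with $1-s_k\ge r^{-2}/2$ contribute at most $rv$ in total. For the others, we cut $g_k$ in two. Its part on $\{|x|>z+2/r\}$ lies at distance at least $1/r$ from $I$, so these parts also contribute at most $rv$. Its other part is supported in $\{|x|\le(z+3/r)\sqrt{s_k}\}$, and $1-s_k\ge\tau$. By \eqref{e.localloss}, these parts contribute at most $\ell^C\tau^{-1/2}\beps u^{\gamma-1}$. Hence
\begin{equation}\label{e.old}
\int_I|F_{U'}-\Phi|\le2rv+\ell^Cu\,\eps_u/\sqrt\tau.
\end{equation}

By our choice of $\tau$, the terms $u\sqrt{\tau\eps_u}$ and $u\eps_u/\sqrt\tau$ both equal $u\eps_u^{3/4}$. Since $\theta<3/4$ and $\eps_u\le1$, this is at most $u\eps_u^\theta=\beps^{\,\theta}$. Adding \eqref{e.recent}, \eqref{e.swap} and \eqref{e.old}, and using Lemma~\ref{l.total}, we obtain $\int_I|F_{X_N}-\Phi|\le\ell^C\beps^{\,\theta}$.
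\end{proof}

\subsection{Lower bound for linear equations}
If little variance is lost, then the law stays Gaussian far into the tail. Mean splitting then puts few atoms there, and by Lemma~\ref{l.abp} this forces a loss of variance.

\begin{lemma}\label{l.lower}
If $\eps\le1$, then $v\ge cL^{-C}\eps^\theta$.
\end{lemma}
\begin{proof}
Clearly $v>0$, and we may assume that $v$ is below a small constant. Define $r$ by $\bPhi(r)=r^{12}v$, and now put $p:=\bPhi(r)$. Then $r$ is large, and $r^2\le2\log(1/v)$.

Let $k_0$ be the last index with $s_{k_0}\le1/2$. Let $Z$ be either $X_N$, or $Z_k/\sqrt{s_k}$ with $k>k_0$. By \eqref{e.coupling}, $Z$ is a conditional expectation of a standard Gaussian variable $G$, with $\BE[(G-Z)^2]\le2v$. Hence
\begin{equation}\label{e.close}
0\le\Pi(x)-\Pi_Z(x)\le\BE[G-Z;G>x]\le\sqrt{2v\bPhi(x)},
\end{equation}
and likewise for $-Z$. For $x\in[0,r]$, the right-hand side is at most $\sqrt2\,r^{-6}\bPhi(x)\le r^{-4}\Pi(x)$. So $Z$ is $r$-regular. By Lemma~\ref{l.regular} and $s_k\le1$, each $X_k$ with $k>k_0$ has at most
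\[
M:=1+r^C2^np^{\log2}
\]
atoms in $I:=[r,\infty)$.

We apply Lemma~\ref{l.abp} to the triples $X_{k-1},\tilde Z_k,X_k$ for $k>k_0$, with $A=0$, $S=\sqrt{h_k}$,
\[
J=[r+1/r,\,r+2/r],\qquad\lambda=4r^2\Pi(r)\le Crp.
\]
For $y\in J$, the function maximized in $V_{\tilde Z_k}(y)$ is nonnegative at $x=y$ and at most $\Pi(r)-2\Pi(r)<0$ at $x=r$. So its maximum is interior. On $J$, \eqref{e.close} and \eqref{e.mills} give
\[
V_{X_N}\ge\Pi_{X_N}(r+2/r)\ge cp/r,\qquad V_{X_{k_0}}\le\Pi_{B_{1/2}}(r)\le\Pi(\sqrt2\,r)\le p^{3/2}.
\]
Summing the conclusion of the lemma over $k>k_0$, we find
\[
\frac{cp}{r^2}\le\sum_{k>k_0}h_k\big(4\lambda\eta M+\eta^{-2}v_k\big)\le Crp\,\eta M+\frac{Cv}{N\eta^2}.
\]
Take $\eta$ to be a small constant times $1/(r^3M)$, so that the first term on the right can be absorbed. This yields $v\ge cpN/(r^8M^2)$. Since $p=r^{12}v$, we get $M^2\ge cr^4N\ge4N$. Therefore $M-1\ge\sqrt N$, which says that $p^{\log4}\ge r^{-C}\eps$. We conclude that
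\[
v\,(\log(1/v))^C\ge c\,\eps^\theta.
\]
This implies first that $v\ge c\eps^2$, hence that $\log(1/v)\le CL$, and then the claim.
\end{proof}

We now have all the parts of the main result.

\begin{proof}[Proof of Theorem~\ref{t.main}]
(i) We have $\beps^{\,\theta}=\max(\eps^\theta,2^{-n})$ and $\ell\le L$. So the upper bound follows from Lemma~\ref{l.upper} if $\ell$ is large, and from $W_1(X_N,B_1)\le2$ otherwise.

The lower bound $c2^{-n}$ is \eqref{e.atoms}. By \eqref{e.W}, \eqref{e.var}, \eqref{e.duhamel} and \eqref{e.envelope}, for every $R>0$,
\[
v=2\int(\Pi-\Pi_{X_N})\le4R\,W_1(X_N,B_1)+4\int_R^\infty\Pi.
\]
By Lemma~\ref{l.lower}, the last term is at most $v/2$ for $R=C\sqrt L$. Hence $W_1(X_N,B_1)\ge cv/\sqrt L\ge cL^{-C}\eps^\theta$.

(ii) Apply Lemma~\ref{l.abp} at every step, with $I=\BR$, $J=[-1,1]$ and $M=2^n$. By \eqref{e.V} and $v\le1$,
\[
\int_{-1}^1(\Pi_{X_N}-\Pi_{X_0})\le\frac1\lambda+4\lambda\eta2^n+\frac C{N\eta^2}.
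\]
For $\lambda=\eps^{1/5}$ and $\eta=2^{-n}\lambda^{-2}$, the right-hand side is at most $C\eps^{-1/5}$. The integrand is nonnegative and $1$-Lipschitz, and its value at $0$ is $\BE|X_N|/2\le1$. So the left-hand side is at least $(\BE|X_N|/2)^2$. Thus $W_1(X_N,0)=\BE|X_N|\le C\eps^{-1/10}$.
\end{proof}

\subsection{Lipschitz coefficients}
Constants may now depend on $K$, $x_0$ and $\delta$, and in the lower bound also on $b_*$. Let $q$ be even, and let $\zeta$ be $\xi$ or $\xi^{(n)}$. Since $\zeta$ is centered and its absolute moments are at most those of $\xi$, the binomial formula gives $\BE[f_k(y,\zeta)^q]\le y^q+C_qh(1+y^q)$. By Jensen's inequality, compression does not increase the $q$-th moment. Hence each moment of the three schemes, before or after compression, is bounded uniformly in $k$, $n$ and $N$.

For two such variables and any $R>0$, we have $W_1\le(2RD_2)^{1/2}+C_qR^{1-q}$. Also $D_2\le W_1\le C$. Choosing $R=D_2^{-\delta}$ and $q$ large yields
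\begin{equation}\label{e.interp}
W_1(X,Y)\le C\,D_2(X\,|\,Y)^{(1-\delta)/2}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t.general}]
Write $X_k:=Y_k^{(n),c}$ and $U_k:=Y_k^{(n),q}$.

\emph{Upper bound.} Since $\mathcal E\le C$, we may assume that $\eps\le1$. By Cauchy-Schwarz,
\begin{equation}\label{e.step}
\BE|f_k(y,\zeta)-f_k(y',\zeta)|\le\big((1+Kh)^2+K^2h\big)^{1/2}|y-y'|\le\e^{Ch}|y-y'|.
\end{equation}
By Corollary~\ref{c.gauss}, quantizing the noise costs at most $C\sqrt h\,2^{-n}$ per step. Therefore
\[
W_1(Y_k,U_k)\le CN\sqrt h\,2^{-n}=C\sqrt\eps.
\]
It remains to compare $U_k$ with $X_k$. By Lemma~\ref{l.area}, every compression has defect $\kappa_2\le C4^{-n}$.

By Corollary~\ref{c.gauss}, there is a constant $C_1$ such that $Kh+K\sqrt h\,|\xi^{(n)}|\le1/2$ whenever $N\ge C_1n$. In that case Lemma~\ref{l.chain} applies with $Q=1+Kh$. It gives $D_2(X_k\,|\,U_k)\le C\eps$, and \eqref{e.interp} gives the claim.

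If $N<C_1n$, we use Lemma~\ref{l.pyth} with $Y=X$. Together with \eqref{e.interp}, it shows that each compression costs at most $C2^{-(1-\delta)n}$ in $W_1$. By \eqref{e.step}, the total is at most $Cn2^{-(1-\delta)n}\le C2^{-(1-2\delta)n}\le C\eps^{1/2-\delta}$.

\emph{Lower bound.} Let $\tilde Z_k:=f_k(X_{k-1},\xi_k)$, so that $X_k=\BE[\tilde Z_k\mid X_k]$, and let $v:=\sum_k\BE[(\tilde Z_k-X_k)^2]$. We can write $\BE[f_k(y,\xi)^2]=y^2+hw_k(y)$, where $|w_k(y)-w_k(y')|\le C(1+|y|+|y'|)|y-y'|$. By \eqref{e.var},
\begin{equation}\label{e.vE}
v=\BE[Y_N^2]-\BE[X_N^2]+h\sum_{k=1}^N\big(\BE[w_k(X_{k-1})]-\BE[w_k(Y_{k-1})]\big)\le C\mathcal E^{1/(1+\delta)}.
\end{equation}
For the inequality, couple each pair optimally and use H\"older's inequality with the moment bounds.

Let $\tau\in(0,b_*]$ be a small constant, to be fixed below. Suppose first that $h\le\tau/2$, and choose $m$ with $t_m\in[\tau/2,\tau]$. We have $\BE[(Y_k-x_0)^2]\le Ct_k$. Hence $Y_m-x_0$ is within $L^2$ distance $C\tau$ of $\sum_{k\le m}b(t_{k-1},x_0)\sqrt h\,\xi_k$, which is a centered Gaussian variable of variance at least $b_*^2\tau/2$. On $J:=[x_0,x_0+\sqrt\tau]$ it follows, using \eqref{e.W}, that
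\[
\Pi_{X_m}\ge c\sqrt\tau-C\tau-\mathcal E,\qquad\Pi_{X_0}=0,
\]
with $c$ and $C$ independent of $\tau$.

Apply Lemma~\ref{l.abp} for $k\le m$, with $I=\BR$, $M=2^n$, $A=ha(t_{k-1},X_{k-1})$ and $S=\sqrt h\,b(t_{k-1},X_{k-1})$. The moment bounds give $\BE|A|\le Ch$ and $\BE[S^2;\tilde Z_k\in E]\le Ch\,\BP(\tilde Z_k\in E)^{1/2}$. We sum over $k$, and use \eqref{e.V} and Cauchy-Schwarz:
\[
\sqrt\tau\Big(c\sqrt\tau-C\tau-\mathcal E-\frac1{2\lambda}\Big)\le C\Big(\lambda\eta2^n+\frac v{N\eta^2}\Big)^{1/2}.
\]
Fix $\tau$ small and then $\lambda$ large. Then either $\mathcal E\ge c$, or the left-hand side is bounded below by a positive constant. In the second case, take $\eta$ to be a small multiple of $2^{-n}$. This gives $v\ge c\eps$, and hence $\mathcal E\ge c\eps^{1+\delta}$ by \eqref{e.vE}.

Finally, if $h>\tau/2$, then $N$ is bounded and $Y_1$ is Gaussian with variance bounded below. So \eqref{e.atoms} gives $\mathcal E\ge c2^{-n}\ge c\eps$.
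\end{proof}

\begin{remark}\label{r.rmq}
Apart from the independence of $X_{k-1}$ and $\xi_k$, the lower bound used only that $X_k$ takes at most $2^n$ values and that $X_k=\BE[f_k(X_{k-1},\xi_k)\mid X_k]$. Optimal quadratic quantizers have the second property~\cite{GL}. So, under Assumptions~\ref{a.lip} and~\ref{a.noise}, recursive marginal quantization with $M$ points also needs $M/\sqrt N\to\infty$ to converge in $W_1$ uniformly in time.
\end{remark}

\section{Discussion}\label{s.disc}
The threshold $4^n$ and the exponent $\theta$ have different origins. By Remark~\ref{r.rmq}, no compression by conditional expectation can pass the threshold, so in this respect mean splitting is as good as optimal quantization.

The exponent belongs to mean splitting itself. To see this, let $X_k$ in the random walk model be an optimal quadratic quantization of $\tilde Z_k$ with $2^n$ points. Pierce's lemma \cite[Eq.~(2)]{PS2} bounds the optimal $L^2$ error with $M$ points by $C\|Z\|_{L^3}/M$, so $v_k\le C4^{-n}$. As in the weak error analysis of \cite{PS2}, formulas \eqref{e.duhamel} and \eqref{e.heat} then give
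\[
W_1(X_N,B_1)\le\sqrt{v_N}+\sum_{k<N}\frac{v_k}{\sqrt{1-s_k}}\le C(2^{-n}+\eps).
\]
The two algorithms thus have Wasserstein-1 errors of the same order after one rounding. For $N=M^\beta$ with $\gamma<\beta<2$, their errors differ by a power of $M$. A benchmark based on the Wasserstein-1 error of a single operation cannot detect this.

The results also quantify the trade-off between accuracy and the number of operations noted in \cite[Section~5]{ESS}. Balancing \eqref{e.main} against a time discretization error of order $1/N$ leads to $N\approx M^{2/(1+\log4)}=M^{0.838\ldots}$ steps.

\subsection{Future work}
We have not determined the powers of the logarithm in \eqref{e.main}, and we made no attempt to optimize the rate of collapse in Theorem~\ref{t.main}(ii).

For general Lipschitz coefficients, Theorem~\ref{t.general} leaves a gap between the exponents $1/2$ and $1$. The Gaussian law enters the value of $\theta$ only through the ratio $1/\e$ between the masses of successive outermost cells, and the same limiting ratio occurs for exponential and lognormal tails. We therefore expect the exponent $1/\log4$ for geometric Brownian motion too, but we have not proved it.

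All of our arguments use the order of the real line. It remains open what replaces the Pythagorean inequality for vector-valued vertices.

\end{document}
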